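# Non-convex Iterative Thresholding Can Regularize Better Than Global Minimization: Sharp Rates for Finitely Smoothing Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularization theory of Tikhonov functionals with penalty $\sum_k|u_k|^p$, $0<p<1$, concerns global minimizers, whereas iterative thresholding only delivers fixed points. We determine how well the computed points approximate a solution that need not be sparse. The operator is assumed to satisfy $\|Ku\|\asymp\|(\sigma_ku_k)\|$, and the solution to lie in one of the spaces $k_t$, $0<t<1$, known from $\ell^1$-regularization. With warm starts and the discrepancy principle, the iteration has error $O(\delta^{(2-2t)/(2-t)})$ at noise level $\delta$, for every $p$. A local version holds for non-linear operators under a tangential cone condition. For $\sigma_k=k^{-a}$ this rate is minimax optimal, and global minimizers miss it in the worst case, whatever the parameter choice. We find their exact worst-case order and show that they can fail to converge precisely when $t\ge(2a+1)p/(2ap+1)$. The iteration started at zero with a single parameter also misses the optimal order, and it can diverge for $t>(2-p)/(3-2p)$. This last threshold is exact for operators sufficiently close to diagonal.

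**Keywords** Non-convex regularization · iterative thresholding · continuation · convergence rates

**Mathematics Subject Classification** 65J20 · 47A52 · 65K10

## 1 Introduction

We consider the recovery of $u^\dagger\in\ell^2$ from data $f$ with $\|f-Ku^\dagger\|\le\delta$ by means of the functional
$$T_\alpha(u):=\tfrac12\|Ku-f\|^2+\alpha R(u),\qquad R(u):=\sum_k|u_k|^p,\qquad 0<p<1. \tag{1}$$
Convergence and rates as $\delta\to0$ are known for its global minimizers [1–4], which are NP-hard to compute in general [5].

Bredies, Lorenz and Reiterer [6] analyzed iterative thresholding for (1) in infinite dimensions. For compact $K$ and step-sizes increasing suitably to $\|K\|^{-2}$, they obtained subsequential convergence to *quasi-global minimizers*, which satisfy strengthened necessary conditions for global optimality. Further convergence results for fixed $\alpha$ are given in [7, 8]. These works leave open whether the computed points approach $u^\dagger$ as $\delta\to0$, and how much is lost by not minimizing globally.

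We answer both questions for operators with
$$\Gamma^{-1}\|\sigma h\|\le\|Kh\|\le\Gamma\|\sigma h\|\quad\text{for all }h\in\ell^2,\qquad \sigma h:=(\sigma_kh_k). \tag{2}$$
With $\sigma_k=k^{-a}$, this describes finitely smoothing operators, such as the Radon transform, in a sufficiently regular wavelet basis [9]. The solution is taken from the spaces $k_t$, $0<t<1$, which Miller and Hohage [10] identified as the maximal spaces for Hölder rates in $\ell^1$-regularization.

For $\sigma_k=k^{-a}$ and $\Gamma>1$, we find that the worst-case $\ell^2$-error over $K$, $u^\dagger$ and $f$, with the best choice of $\alpha$, has the order
$$\delta^{\nu(q)},\qquad \nu(q):=\frac{2(1-t/q)}{2-t},\qquad\text{for }t<q.$$
The critical exponent $q$ depends on how the approximation is selected:

| Approximation | Critical exponent | Restriction |
|---|---|---|
| Iteration with decreasing $\alpha$ and warm starts | $1$ | none |
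| Global minimizers | $q_g:=\dfrac{(2a+1)p}{2ap+1}$ | none |
| Iteration from zero with fixed $\alpha$, as $n\to\infty$ | $q_0:=\dfrac{2-p}{3-2p}$ | upper bound only for $t>2/3$ and $\Gamma$ close to $1$ |

In the last two cases, no parameter choice ensures convergence for $t\ge q$. The first rate is minimax optimal, and it can be attained by a quasi-global minimizer. Since $q_g<1$, a quasi-global minimizer found by continuation has a better worst-case rate than the global minimizers. The initialization matters: started at zero, the same iteration can diverge for a solution that lies in $\ell^r$ for every $r>0$.

Both failures arise when a very short column of $K$ fits a remaining residual with a large coefficient, much as in Seidman's example for least-squares projection [11]. Global minimization selects such a column because large coefficients are cheap for $p<1$. The iteration from zero activates it while the residual is still large. Under continuation it is never activated.

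Continuation itself is a well-known device [12, 13]. The idea of controlling the active set along the path has been used for non-convex penalties in [14–16], in finite dimensions and under restricted eigenvalue, isometry or coherence conditions. No compact operator on $\ell^2$ satisfies a restricted isometry condition. For ill-posed problems with convex penalties, continuation underlies the TIGRA methods [17, 18], and regularization by relaxed critical points is studied in [19]. The rate $\delta^{\nu(1)}$ is known for global minimizers with $\ell^1$ penalty, even in the $\ell^1$-norm [10]. To our knowledge, neither this rate for the non-convex iteration nor the exponents $q_g$ and $q_0$ have been obtained before.

Section 2 collects the basic estimates. Section 3 proves the optimal rate for continuation and extends it to non-linear operators. Sections 4 and 5 contain the upper and lower bounds for the other two approximations. Section 6 discusses what remains open.

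## 2 The Iteration and Basic Estimates

Except in Theorem 3.2, we work in the following setting.

**Assumption 2.1 (General setup)** Let $0<p<1$, let $H$ be a real Hilbert space, and let $K:\ell^2\to H$ be linear with $\|K\|=1$. Estimate (2) holds with $\Gamma\ge1$ and weights $\sigma_k\in\,]0,1]$.

The normalizations of $K$ and $\sigma$ can be achieved by rescaling. With $\operatorname{prox}_\alpha(w):=\operatorname{argmin}_x\frac12(x-w)^2+\alpha|x|^p$, the iteration of [6] reads
$$u^{n+1}_k\in\operatorname{prox}_{s_n\alpha}(u^n_k+s_ng^n_k),\qquad g^n:=K^*r^n,\qquad r^n:=f-Ku^n. \tag{3}$$
We admit any selection and any step-sizes $s_n\in[\frac12,1]$. This includes the rule $s_n=(n+1)/(n+2)$ of [6]. By [6, Proposition 2.1],
$$T_\alpha(u^{n+1})\le T_\alpha(u^n)-\tfrac12\big(s_n^{-1}-1\big)\|u^{n+1}-u^n\|^2. \tag{4}$$
A *fixed point* is a point that one step of (3) can leave unchanged. The quasi-global minimizers are the fixed points for step-size $1$, and they include the global minimizers [6, Section 4.2].

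Throughout, $\alpha$ and $\tau$ are related by
$$\alpha=\tau^{2-p}.$$

**Lemma 2.1 (The thresholding function)** *Let $s\in[\frac12,1]$, $x\in\operatorname{prox}_{s\alpha}(w)$ and $\eta:=(w-x)/s$.*

*(a) The point $x$ lies between $0$ and $w$, and $\eta x=p\alpha|x|^p$.*

*(b) If $w\ge\xi+s\alpha\xi^{p-1}$ for some $\xi>0$, then $x\ge\xi$.*

*(c) We have $|\eta|\le3\tau$. If $|w|\le s\tau$, then $x=0$.*

*Proof* Part (a) follows from the monotonicity of the penalty and the first-order condition. For (b), any $0\le x<\xi$ satisfies
$$\tfrac12(x-w)^2-\tfrac12(\xi-w)^2>(\xi-x)(w-\xi)\ge s\alpha\xi^{p-1}(\xi-x)\ge s\alpha(\xi^p-x^p),$$
so it is not a minimizer.

For (c), let $w\ge0$. If $w\le(1+s)\tau$, then $\eta\le w/s\le3\tau$. Otherwise (b) applies with $\xi=w-s\tau$ and gives $\eta\le\tau$. Finally, $0<x\le w\le s\tau$ implies $s\alpha x^p\ge s\tau x\ge wx$, so $x$ has a larger objective value than $0$. □

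Accordingly, we write $u^{n+1}=u^n+s_n(g^n-\eta^n)$. For an index set $I$, the vector $u_I$ agrees with $u$ on $I$ and vanishes elsewhere.

**Definition 2.1 (Smoothness classes)** For $0<t<1$, the set $\mathcal M_t$ consists of all $u^\dagger$ such that
$$\sum_{k\in I_\tau}\sigma_k^{-2}\le\tau^{-t}\quad\text{for all }\tau>0,\qquad\text{where } I_\tau:=\{k:\sigma_k^2|u^\dagger_k|>\tau\}.$$

This is the unit ball of the space $k_t$ of [10], for unit penalty weights.

*Example 2.1* Let $\sigma_k=k^{-a}$ and $|u_k^\dagger|\le k^{-\mu}$ with $\mu>1$. Then $k\in I_\tau$ implies $k<\tau^{-1/(2a+\mu)}$. Hence $u^\dagger\in\mathcal M_t$ for $t=(2a+1)/(2a+\mu)$.

Unless stated otherwise, we assume $u^\dagger\in\mathcal M_t$ and $\|f-Ku^\dagger\|\le\delta$. We abbreviate
$$I:=I_\tau,\qquad\rho:=\tau^{1-t/2}.$$
The letters $C,c$ denote positive constants that depend only on $p,t,\Gamma$ and, where it occurs, $a$.

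**Lemma 2.2 (Consequences of smoothness)** *Let $\tau>0$, $u\in\ell^2$ and $h:=u-u^\dagger$.*

*(a) We have $\sigma_k\ge\tau^{t/2}$ for $k\in I$, and $|u_k^\dagger|\le\sigma_k^{2/t-2}$ for all $k$.*

*(b) We have $\|u^\dagger_{I^c}\|_1\le\tau^{1-t}/(1-t)$, $\ \|\sigma u^\dagger_{I^c}\|^2\le\rho^2/(1-t)$ and $\tau\|h_I\|_1\le\rho\|\sigma h\|$.*

*(c) For $0<\gamma\le\tau^{t/2}$,*
$$\|h\|\le\gamma^{-1}\|\sigma h\|+\|u_{\{\sigma_k<\gamma\}}\|+C\tau^{1-t}.$$

*Proof* For (a), keep one term of the sum in Definition 2.1, and then let $\tau$ increase to $\sigma_k^2|u_k^\dagger|$. Next,
$$\|u^\dagger_{I^c}\|_1=\int_0^\tau\sum_{k\in I_y\setminus I}\sigma_k^{-2}\,dy\le\int_0^\tau y^{-t}\,dy .$$
The second claim in (b) follows because $\sigma_k^2|u_k^\dagger|\le\tau$ on $I^c$. The third is the Cauchy–Schwarz inequality. For (c), split $h$ according to whether $\sigma_k\ge\gamma$, and use $\{\sigma_k<\gamma\}\subset I^c$. □

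In particular, $I_1=\emptyset$. Hence $\|u^\dagger\|\le C$, and $\mathcal M_t\subset\mathcal M_{t'}$ for $t<t'$.

Progress will be measured by
$$W_\tau(u):=\|Ku-f\|^2+2\alpha R(u_{I^c}),$$
which is non-decreasing in $\tau$.

**Lemma 2.3 (Energy estimates)**

*(a) If $R(u)<\infty$, then*
$$\big|2T_\alpha(u)-2\alpha R(u_I^\dagger)-W_\tau(u)\big|\le\tfrac12W_\tau(u)+C(\rho^2+\delta^2).$$
*Consequently, $T_\alpha(v)\le T_\alpha(u)$ implies $W_\tau(v)\le3W_\tau(u)+C(\rho^2+\delta^2)$.*

*(b) If $u$ arises from $u'$ by one step of (3), then*
$$W_\tau(u)\le C\big(\rho^2+\delta^2+\|u-u'\|\,\|u-u^\dagger\|\big).$$
*The term $\delta^2$ can be omitted if $\|Ku-f\|\ge2\delta$.*

*Proof* Put $h:=u-u^\dagger$ and $r:=f-Ku$, so that $\|\sigma h\|\le\Gamma(\|r\|+\delta)$. Since $|x^p-1|\le|x-1|$ for $x\ge0$,
$$\big||u_k|^p-|u_k^\dagger|^p\big|\le|u_k^\dagger|^{p-1}|h_k|\qquad\text{if }u_k^\dagger\ne0. \tag{5}$$
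On $I$ we have $|u_k^\dagger|>\tau$. The left-hand side in (a) equals $2\alpha|R(u_I)-R(u_I^\dagger)|$, and is therefore at most $2\tau\|h_I\|_1\le2\Gamma\rho(\|r\|+\delta)$. Young's inequality gives (a).

For (b), write $u=u'+s(g'-\eta)$ and $g:=K^*r$. Then $\|g-\eta\|\le3\|u-u'\|$, and thus
$$\|r\|^2-\delta\|r\|\le-\langle g,h\rangle\le-\langle\eta,h\rangle+3\|u-u'\|\,\|h\|. \tag{6}$$
Lemmas 2.1 and 2.2 yield
$$\begin{aligned}-\langle\eta,h\rangle&\le3\tau\|h_I\|_1+3\tau\|u^\dagger_{I^c}\|_1-p\alpha R(u_{I^c})\\&\le3\Gamma\rho(\|r\|+\delta)+C\rho^2-p\alpha R(u_{I^c}).\end{aligned}$$
Insert this into (6) and apply Young's inequality. For the last claim, first use $\delta\le\|r\|/2$. □

This already gives a result for arbitrary fixed points.

**Corollary 2.1 (Arbitrary quasi-global minimizers)** *If $\tau\le1$ and $\delta\le\rho$, then every fixed point $u$ satisfies*
$$\|u-u^\dagger\|\le C\tau^{1-t/p},\qquad T_\alpha(u)-\min T_\alpha\le C\alpha\tau^{p-t}.$$

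*Proof* Lemma 2.3(b) gives $W_\tau(u)\le C\rho^2=C\alpha\tau^{p-t}$. Hence $\|u_{I^c}\|\le R(u_{I^c})^{1/p}\le C\tau^{1-t/p}$. Now apply Lemma 2.2(c) with $\gamma=\tau^{t/2}$, and Lemma 2.3(a) to both $u$ and a minimizer. □

Thus the choice of the fixed point does not affect convergence if $t<p$.

## 3 Iterative Thresholding With Continuation

The following method requires no knowledge of $\sigma$, $\Gamma$, $t$ or the size of $u^\dagger$.

---

**Algorithm 1** Iterative thresholding with continuation.

**Input:** $K$, $f$, $\delta>0$, $p$, and step-sizes $s_n\in[\frac12,1]$ with $\sum_n(1-s_n)=\infty$.

Set $v^0:=0$, $j:=0$, and $\tau_l:=2^{-l}\|f\|$ for $l\ge0$. While $\|Kv^j-f\|>2\delta$, perform the following stage:

1. Increase $j$ by one, and run (3) with $\alpha=\tau_j^{2-p}$ from $u^0=v^{j-1}$.
2. Let $v^j$ be any iterate $u^n$, $n\ge1$, with $\|u^n-u^{n-1}\|\le2^{-j}\tau_j$, or any accumulation point of $(u^n)$ that is a fixed point.

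**Output:** $v:=v^j$.

---

By (4), an admissible iterate always exists. If $\sigma_k\to0$ and $s_n=(n+1)/(n+2)$, then some accumulation point is a quasi-global minimizer [6, Theorem 4.2]. Each stage may then return such a point.

**Theorem 3.1 (Rate of convergence with continuation)** *Let Assumption 2.1 hold, let $0<t<1$ and $\varrho>0$, and suppose that $u^\dagger\in\varrho\mathcal M_t$ and $\|f-Ku^\dagger\|\le\delta$. Then Algorithm 1 stops after finitely many stages, and*
$$\|v-u^\dagger\|\le C\varrho^{\frac t{2-t}}\,\delta^{\frac{2-2t}{2-t}}. \tag{7}$$

*Proof* Multiplying $u^\dagger,f,\delta$ by a common factor multiplies all thresholds and iterates by that factor. We may therefore take $\varrho=1$. Let $J\le\infty$ be the stopping index, and put $\lambda:=\delta^{2/(2-t)}$. If $J=0$, then (7) follows from Lemma 2.2(c) with $\tau=\lambda$ and $\gamma=\lambda^{t/2}$.

Let $J\ge1$. Put $\rho_j:=\tau_j^{1-t/2}$ and
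$$Q_j^2:=\max\Big\{1,\ \max_{l\le j}\rho_l^{-2}W_{\tau_l}(v^l)\Big\}.$$
Since $\|f\|>2\delta$, we have $\|f\|\le2\|Ku^\dagger\|\le C$. Thus $Q_0^2=\max\{1,\|f\|^t\}\le C$.

*Step 1: short columns stay inactive.* Consider a stage $j\le J$. As the algorithm did not stop at $j-1$, and $\rho_{j-1}\le2\rho_j$, we have
$$\delta\le Q_{j-1}\rho_j,\qquad W_{\tau_j}(v^{j-1})\le W_{\tau_{j-1}}(v^{j-1})\le4Q_{j-1}^2\rho_j^2 .$$
Let $u$ be an iterate or an accumulation point of this stage. By (4), lower semicontinuity and Lemma 2.3(a),
$$\|Ku-f\|\le C_1Q_{j-1}\rho_j \tag{8}$$
with a constant $C_1\ge1$. Since $|g_k^n|\le\Gamma\sigma_k\|r^n\|$, it follows that
$$|g_k^n|\le\tau_j\qquad\text{whenever}\qquad\sigma_k<\gamma_j:=\frac{\tau_j^{t/2}}{C_1\Gamma Q_{j-1}} .$$
The numbers $\gamma_j$ decrease. By Lemma 2.1(c) and induction over all steps and stages, $u$ vanishes on $\{\sigma_k<\gamma_j\}$. Lemma 2.2(c) therefore gives
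$$\|u-u^\dagger\|\le CQ_{j-1}^2\tau_j^{1-t}. \tag{9}$$

*Step 2: the constants do not accumulate.* Let $1\le j<J$. We apply Lemma 2.3(b), without the term $\delta^2$, to $v^j$. With (9) and the tolerance of Algorithm 1, this gives
$$Q_j^2\le\max\big\{Q_{j-1}^2,\ C_2(1+2^{-j}Q_{j-1}^2)\big\}.$$
As soon as $C_22^{-j}\le\frac12$, the right-hand side is at most $\max\{Q_{j-1}^2,2C_2\}$. The number of earlier stages depends only on $C_2$. Hence $Q_j\le C$ for all $j<J$.

*Step 3: stopping.* For $j<J$ we now have $2\delta<C\rho_j$. Thus $J$ is finite, $\tau_J\ge c\lambda$ and $\gamma_J\ge c\lambda^{t/2}$. The output vanishes on $\{\sigma_k<\gamma_J\}$ and satisfies $\|\sigma(v-u^\dagger)\|\le3\Gamma\delta$. Lemma 2.2(c), with $\tau=\lambda$ and $\gamma=\min\{\gamma_J,\lambda^{t/2}\}$, yields $\|v-u^\dagger\|\le C\lambda^{1-t}$. This is (7). □

*Remark 3.1 (Optimality and cost)* Let $\sigma_k=k^{-a}$, $\varrho=1$ and $\delta\le1$. Take the least $k$ with $\Gamma\sigma_k^{2/t-1}\le\delta$. Both vectors $\pm\sigma_k^{2/t-2}e_k$ lie in $\mathcal M_t$ and are compatible with the data $f=0$. Hence every method has worst-case error at least $c\delta^{\nu(1)}$.

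Suppose also that $s_n\le\bar s<1$ and that each stage returns its first admissible iterate. The functional values never exceed $\frac12\|f\|^2$, so by (4) stage $j$ takes at most $1+16^j/(1-\bar s)$ steps. Since $2^J\le C/\lambda$, the total number of steps is polynomial in $1/\delta$.

The proof extends to non-linear operators under the tangential cone condition of [20].

**Theorem 3.2 (Non-linear operators)** *Let $0<p,t<1$, $\sigma_k\in\,]0,1]$ and $u^\dagger\in\varrho\mathcal M_t$. Let $F$ be a continuously differentiable map into $H$ on the closed ball $\mathcal B\subset\ell^2$ of radius $r_0$ about $u^\dagger$, and let $\|f-F(u^\dagger)\|\le\delta$. Suppose that $g(u):=F'(u)^*(f-F(u))$ is $1$-Lipschitz on $\mathcal B$ and that, for $u\in\mathcal B$ and $h\in\ell^2$,*
$$\|\sigma(u-u^\dagger)\|\le\Gamma\|F(u)-F(u^\dagger)\|,\qquad\|F'(u)h\|\le\Gamma\|\sigma h\|,$$
$$\|F(u^\dagger)-F(u)-F'(u)(u^\dagger-u)\|\le\tfrac14\|F(u)-F(u^\dagger)\|.$$
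*Run Algorithm 1 with residuals $f-F(u)$, with $g^n=g(u^n)$ and with $\tau_j=2^{-j}\|f-F(0)\|$. There is $c>0$ such that, if $\varrho\le cr_0$, the iterates stay in $\mathcal B$, the algorithm stops, and (7) holds.*

*Proof* Rescale to $\varrho=1$. For small $c$ we have $0\in\mathcal B$, and $\|F(u^\dagger)-F(0)\|\le\Gamma\|\sigma u^\dagger\|\le C$.

As long as the iterates lie in $\mathcal B$, estimate (4), Lemma 2.3(a) and the bounds $|g_k|\le\Gamma\sigma_k\|r\|$ and $\|g-\eta\|\le3\|u-u'\|$ remain valid. Lemma 2.3(b) is needed only for $\|r\|\ge2\delta$. In that case the first inequality in (6) is replaced by
$$-\langle g,h\rangle\ge\|r\|^2-\delta\|r\|-\tfrac14\|r\|(\|r\|+\delta)\ge\tfrac18\|r\|^2 .$$
So the proof of Theorem 3.1 applies up to any first exit from $\mathcal B$.

Before such an exit, (8) and (9) give $\|r^n\|+\|u^n\|\le C$. Then $\|u^{n+1}\|\le\|u^n\|+\Gamma\|r^n\|\le C$ by Lemma 2.1(a). If $c$ is small enough, no exit occurs. □

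## 4 Upper Bounds for a Single Regularization Parameter

### 4.1 Global Minimizers

**Theorem 4.1 (Rate for global minimizers)** *Let Assumption 2.1 hold with $\sigma_k=k^{-a}$, $a>0$. Let $u^\dagger\in\mathcal M_t$ and $0<\delta\le1$, and put*
$$\lambda:=\delta^{2/(2-t)},\qquad m:=\lambda^{-t/(2a+1)},\qquad\alpha:=\lambda^{2-p}m^{2a(1-p)}.$$
*Then every global minimizer $u$ of $T_\alpha$ satisfies $\|u-u^\dagger\|\le C\delta^{\nu(q_g)}$.*

*Proof* Define
$$\psi_k:=\min\big\{\sigma_k^2|u_k^\dagger|^2,\ \alpha^2\sigma_k^{-2}|u_k^\dagger|^{2p-2}\big\}.$$
The second entry is the smaller one exactly on the finite set $A:=\{k:\sigma_k^2|u_k^\dagger|^{2-p}>\alpha\}$. We claim that $\sum_k\psi_k\le C\delta^2$.

- The indices outside $I_\lambda$ contribute at most $C\delta^2$, by Lemma 2.2(b).
- If $k\in I_\lambda$ and $k>m$, then $|u_k^\dagger|>\lambda m^{2a}$, so $\psi_k\le\lambda^2\sigma_k^{-2}$. These indices contribute at most $\lambda^{2-t}=\delta^2$.
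- If $k\le m$, maximizing over $|u_k^\dagger|$ gives $\psi_k\le(\alpha\sigma_k^{-p})^{2/(2-p)}\le\lambda^2m^{2a}$. These indices contribute at most $\lambda^2m^{2a+1}=\delta^2$.

Let $h:=u-u^\dagger$. The inequality $T_\alpha(u)\le T_\alpha(u_A^\dagger)$, together with (5) and the claim, gives
$$\tfrac12\|Ku-f\|^2+\alpha R(u_{A^c})\le C\delta^2+C\delta\|\sigma h\| .$$
Hence $\|\sigma h\|\le C\delta$ and $\|u_{A^c}\|\le CU$, where
$$U:=(\delta^2/\alpha)^{1/p}=\lambda^{1-t}m^{1/p-1}=\delta^{\nu(q_g)}.$$

Put $\gamma:=\delta/U\le\lambda^{t/2}$. If $\sigma_k<\gamma$, then $|u_k^\dagger|\le\lambda^{1-t}\le U$ by Lemma 2.2(a). Thus $\sigma_k^2|u_k^\dagger|^{2-p}\le\delta^2U^{-p}=\alpha$, so $k\notin A$. Lemma 2.2(c), with $\lambda$ in place of $\tau$, completes the proof. □

### 4.2 The Iteration Started at Zero

We use the exponent
$$\theta:=\frac{1-p}{2-p}<\frac12,\qquad\text{for which}\qquad\frac1{q_0}=1+\theta,\qquad(1-\theta)(1-p)=\theta .$$

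**Theorem 4.2 (Rate without continuation)** *Let Assumption 2.1 hold, let $u^\dagger\in\mathcal M_t$ with $\frac23<t<1$, and suppose that*
$$\Gamma^2-1<\tfrac14\big(1-2^{1/t-3/2}\big). \tag{10}$$
*If $\tau\le1$, $\delta\le\rho$ and $u^0=0$, then the iterates (3) satisfy*
$$\limsup_{n\to\infty}\|u^n-u^\dagger\|\le C\tau^{1-t/q_0}.$$
*For $\rho=\delta$, the right-hand side equals $C\delta^{\nu(q_0)}$.*

*Proof* By (2), we can write $K=B\sigma$ with $\|B\|\le\Gamma$ and $B^*B=\mathrm{id}+E$, where $\|E\|\le\beta:=\Gamma^2-1$. Put
$$y^n:=\sigma(u^n-u_I^\dagger),\qquad z:=f-Ku_I^\dagger,\qquad\kappa:=\tfrac1t-\tfrac12<1 .$$
Then $\|z\|\le C\rho$, $r^n=z-By^n$ and $g^n=\sigma(B^*z-y^n-Ey^n)$.

*Step 1: decay of the residual in the mean.* Lemma 2.1(a) on $I^c$ and Lemma 2.1(c) on $I$ give
$$|y_k^{n+1}|\le(1-s_n\sigma_k^2)|y_k^n|+s_n\sigma_k^2\big(|(Ey^n)_k|+b_k\big).$$
Here $b_k:=|(B^*z)_k|+3\tau\sigma_k^{-1}\mathbf 1_I(k)$, so that $\|b\|\le C\rho$. With $\pi_k:=1-\sigma_k^2/2$, we obtain
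$$|y_k^n|\le\pi_k^n|y_k^0|+b_k+\sum_{i<n}\sigma_k^2\pi_k^{n-1-i}|(Ey^i)_k| . \tag{11}$$

The first term has norm at most $C(n+1)^{-\kappa}$. To see this, let $\tau':=(n+1)^{-1/t}$. Outside $I_{\tau'}$, use Lemma 2.2(b). On $I_{\tau'}$, Lemma 2.2(a) gives
$$\pi_k^{2n}|y_k^0|^2\le\sigma_k^{-2}\sigma_k^{4/t}e^{-n\sigma_k^2}\le C\sigma_k^{-2}(n+1)^{-2/t},$$
and the numbers $\sigma_k^{-2}$ sum to at most $n+1$.

Let $D_m:=\{n:2^m\le n+1<2^{m+1}\}$ and $Y_m^2:=2^{-m}\sum_{n\in D_m}\|y^n\|^2$. The indices $i\in D_l$ in (11) contribute at most $4\beta2^{l-m}Y_l$ to $Y_m$. For $l\in\{m-1,m\}$ this follows from Young's convolution inequality, because the kernel has sum $2$. For $l\le m-2$ it follows from
$$\sigma_k^2\pi_k^{n-1-i}\le\frac2{n-i}\le4\cdot2^{-m}.$$
With $\omega_m:=2^{-m\kappa}+\rho$, we conclude that
$$Y_m\le C\omega_m+4\beta\sum_{l\le m}2^{l-m}Y_l .$$
As $\omega_l\le2^{(m-l)\kappa}\omega_m$, each of the finite numbers $Z:=\max_{m\le M}Y_m/\omega_m$ satisfies $Z\le C+4\beta Z/(1-2^{\kappa-1})$. By (10), $Y_m\le C\omega_m$ for all $m$.

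*Step 2: a bound for all later residuals.* Choose $N=2^m$ with $\tau^{-t}\le N<2\tau^{-t}$. Then $N^{-\kappa}\le\rho$, so $Y_m+Y_{m+1}\le C\rho$. Since $\kappa<1$, we also have $\sum_{n\le4N-2}\|r^n\|\le CN\rho$. From $|u_k^{n+1}|\le|u_k^n|+\sigma_k|(B^*r^n)_k|$ we infer
$$\|u^n/\sigma\|\le CN\rho\qquad\text{for }n<4N . \tag{12}$$

Pick $n_0\in D_m$ with $\|y^{n_0}\|\le C\rho$. Then $\|u^{n_0}_{I^c}\|^2\le\|y^{n_0}\|\,\|u^{n_0}/\sigma\|\le CN\rho^2$. Testing the update with $u^{n+1}_{I^c}$ gives
$$s_np\alpha R(u^{n+1}_{I^c})\le\Gamma\|r^n\|\,\|y^{n+1}\|+\tfrac12\|u^n_{I^c}\|^2-\tfrac12\|u^{n+1}_{I^c}\|^2 .$$
Summing over $n_0\le n<n_0+N$, we find $\sum_nW_\tau(u^{n+1})\le CN\rho^2$. Thus $W_\tau(u^{n_1})\le C\rho^2$ for some $n_1<3N$. By (4) and Lemma 2.3(a), $\|r^n\|\le C\rho$ for all $n\ge n_1$.

*Step 3: coefficients of very short columns cannot grow.* By Step 2, there is $C_1\ge1$ with $\|u^{n_1}/\sigma\|\le C_1N\rho$ and $|g_k^n|\le C_1\sigma_k\rho$ for $n\ge n_1$. Set
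$$\gamma:=\frac{p\,\tau N^{-\theta}}{2C_1\rho}\le\tau^{t/2},$$
and let $\sigma_k<\gamma$. Then $|u_k^{n_1}|\le\frac12\tau N^{1-\theta}$, and $|g_k^n|\le\frac p2\tau N^{-\theta}$ for $n\ge n_1$.

Suppose that $n\ge n_1$, $|u_k^n|\le\frac12\tau N^{1-\theta}$ and $u_k^{n+1}\neq0$. Then $|u_k^{n+1}|\le\tau N^{1-\theta}$, so
$$|\eta_k^n|=p\alpha|u_k^{n+1}|^{p-1}\ge p\tau N^{-\theta}\ge|g_k^n| .$$
Consequently $|u_k^{n+1}|=|u_k^n+s_ng_k^n|-s_n|\eta_k^n|\le|u_k^n|$. By induction, $|u_k^n|\le|u_k^{n_1}|$ for all $n\ge n_1$.

Hence $\|u^n_{\{\sigma_k<\gamma\}}\|\le\gamma C_1N\rho\le C\tau^{1-t}$. Lemma 2.2(c) gives $\|u^n-u^\dagger\|\le C\tau^{1-t}N^\theta\le C\tau^{1-t/q_0}$. □

## 5 Lower Bounds

Let $\mathrm{err}_g(f,\alpha)$ be the infimum of $\|u-u^\dagger\|$ over all global minimizers of $T_\alpha$. Let $\mathrm{err}_0(f,\alpha)$ be the infimum of $\liminf_n\|u^n-u^\dagger\|$ over all sequences (3) with $u^0=0$. The bounds below hold for all $\alpha$ at once, so they apply even to parameter choices that use $u^\dagger$.

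**Theorem 5.1 (Loss of order and divergence)** *Let $0<p,t<1$, $a>0$, $\sigma_k=k^{-a}$ and $\Gamma>1$. Let $(\mathrm{err},q)$ be either $(\mathrm{err}_g,q_g)$ or $(\mathrm{err}_0,q_0)$. Then there are $K$ satisfying Assumption 2.1 and $u^\dagger\in\mathcal M_t$ with the following properties.*

*(a) If $t<q$, then for each $0<\delta\le1$ there is $f$ with $\|f-Ku^\dagger\|\le\delta$ and*
$$\inf_{\alpha>0}\mathrm{err}(f,\alpha)\ge c\,\delta^{\nu(q)} .$$

*(b) If $t\ge q$, then $\inf_{\alpha>0}\mathrm{err}(Ku^\dagger,\alpha)>0$. If $t>q$, then $\mathrm{err}(Ku^\dagger,\alpha)\to\infty$ as $\alpha\to0$.*

*For $\mathrm{err}_0$, the solution can be taken in $\bigcap_{r>0}\ell^r$.*

The proof occupies the next three subsections.

### 5.1 A Family of Operators

For $j\ge j_0$, with $j_0$ large, we will choose pairwise disjoint *stars*. Star $j$ consists of a center $k_j\in\mathbb N$ and a finite set $\Lambda_j$ of leaves, all with weights at most $\frac12$. The leaves carry numbers $c_k>0$ with $\sum_{k\in\Lambda_j}c_k^2\le\beta^2$, where now $\beta:=1-\Gamma^{-2}$.

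Let $E$ be the symmetric matrix whose only non-zero entries are $E_{k_j,k}=E_{k,k_j}=c_k$ for $k\in\Lambda_j$. Then $\|E\|\le\beta$, and
$$K:=(\mathrm{id}+E)^{1/2}\sigma$$
satisfies (2). Since the index $1$ belongs to no star, $\|K\|=1$. The solution $u^\dagger$ will be positive on the leaves and zero elsewhere.

Put $\lambda_j:=4^{-j/t}$ and $\rho_j:=\lambda_j^{1-t/2}=2^j\lambda_j$. We use the data
$$f=Ku^\dagger+\sum_j\zeta_j(\mathrm{id}+E)^{-1/2}e_{k_j}.$$
Either all $\zeta_j$ vanish, or exactly one is non-zero and equals $\rho_j/\Gamma$. In the latter case we call star $j$ *noisy*, and then $\|f-Ku^\dagger\|\le\rho_j$.

Within star $j$, write $x:=u_{k_j}$ and $\gamma:=\sigma_{k_j}$. The vector $g=K^*(f-Ku)$ has the entries
$$g_k=\sigma_k^2(u_k^\dagger-u_k)-\sigma_kc_k\gamma x\quad(k\in\Lambda_j),\qquad g_{k_j}=\gamma(\Phi-\gamma x), \tag{13}$$
where
$$\Phi:=\zeta_j+\sum_{k\in\Lambda_j}c_k\sigma_k(u_k^\dagger-u_k).$$

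In both cases of the theorem we construct a sequence $\alpha_j\downarrow0$ with two properties:

- **(P1)** If $\alpha\ge\alpha_{j+1}$, then $u_k\le0$ for some fixed leaf $k\in\Lambda_j$.
- **(P2)** If $\alpha\le\alpha_j$, and either $\alpha\ge\alpha_{j+1}$ or star $j$ is noisy, then $x\ge c\lambda_j^{1-t/q}=c\rho_j^{\nu(q)}$.

Here $u$ is any global minimizer, or any sufficiently late iterate, respectively.

These properties imply the theorem. For $\alpha>\alpha_{j_0}$, (P1) bounds the error below by a constant. For $\alpha_{l+1}\le\alpha\le\alpha_l$, (P2) bounds it below by $c\rho_l^{\nu(q)}$. This proves (b).

For (a), make the first star with $\rho_j\le\delta$ noisy, so that $\rho_j\ge c\delta$. Use this star if $\alpha\le\alpha_j$. If $\alpha_{l+1}\le\alpha\le\alpha_l$ with $l<j$, use star $l$, and note that $\rho_l^{\nu(q)}\ge\rho_j^{\nu(q)}$.

### 5.2 Global Minimizers

Let $\mu:=(2a+1)/t-2a$ and $m_j:=4^{j/(2a+1)}$. Take as $\Lambda_j$ the odd integers in $[m_j,m_{j+1}[$, and on $\Lambda_j$ set
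$$u_k^\dagger:=k^{-\mu},\qquad c_k:=\beta(\#\Lambda_j)^{-1/2}.$$
By Example 2.1, $u^\dagger\in\mathcal M_t$. Since $\#\Lambda_j\asymp m_j$ and $\rho_j=m_j^{1/2-a-\mu}$, there is $d\in\,]0,1/\Gamma]$, independent of $j$, with
$$\sum_{k\in\Lambda_j}c_k\sigma_ku_k^\dagger\ge d\rho_j .$$
Define
$$\alpha_{j+1}:=m_j^{-2a-\mu(2-p)},\qquad U_j:=m_j^{1/p-\mu}=\lambda_j^{1-t/q_g}.$$
Then $\alpha_jU_j^p\le C\rho_j^2$, and $\rho_j/U_j=m_j^{1/2-a-1/p}$ decays geometrically. Given a constant $M$, fixed below, we can therefore choose distinct even centers with
$$\tfrac12M\rho_j/U_j\le\gamma\le M\rho_j/U_j\qquad\text{for }j\ge j_0 .$$

A global minimizer is optimal in each coordinate. By (13), this means
$$u_k\in\operatorname{prox}_{\alpha/\sigma_k^2}\big(u_k^\dagger-c_k\gamma x/\sigma_k\big)\quad(k\in\Lambda_j),\qquad x\in\operatorname{prox}_{\alpha/\gamma^2}(\Phi/\gamma).$$
Suppose that $x<0$. Lemma 2.1(a) at the leaves then gives $\Phi\ge\beta^2\gamma x>\gamma x$, while at the center it gives $\Phi\le\gamma x$. Hence $x\ge0$.

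It follows that $u_k\le u_k^\dagger$ on all leaves, and so $\Phi\ge\zeta_j$. If $\alpha\ge\alpha_{j+1}$, then $u_k^\dagger\le(\alpha/\sigma_k^2)^{1/(2-p)}$ on $\Lambda_j$. By Lemma 2.1, $u_k\le0$ on all leaves. This proves (P1).

Under the hypotheses of (P2), we have shown that $\Phi\ge d\rho_j$. Lemma 2.1(c) yields
$$x\ge\frac\Phi\gamma-3\Big(\frac{\alpha_j}{\gamma^2}\Big)^{\frac1{2-p}}\ge\Big(\frac dM-CM^{-\frac2{2-p}}\Big)U_j ,$$
with $C$ independent of $M$. Since $2/(2-p)>1$, a sufficiently large $M$ gives (P2).

### 5.3 The Iteration Started at Zero

Fix $\vartheta\in\,]2\theta,1[$, write $N:=4^j$, and put $\alpha_j:=\lambda_j^{2-p}$. Star $j$ has leaves $k=k(j,i)$ for $0\le i\le\lceil\vartheta j\rceil$, with
$$2^{i-j-1}\le\sigma_k\le2^{i-j},\qquad u_k^\dagger:=\varepsilon\lambda_jN,\qquad c_k:=c_0\,2^{-i(1-2\theta/\vartheta)}.$$
The constant $c_0>0$ is so small that $\sum_kc_k^2\le\beta^2$.

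If $k(j,i)\in I_\tau$, then $4^j<(\varepsilon4^i/\tau)^t$. Therefore
$$\sum_{k\in I_\tau}\sigma_k^{-2}\le\tfrac43\sum_{i\ge0}4^{1-i}(\varepsilon4^i/\tau)^t\le C\varepsilon^t\tau^{-t}.$$
We fix $\varepsilon\le4^{-1/t}$ so small that $u^\dagger\in\mathcal M_t$. Star $j$ contains $O(j)$ entries of size $\varepsilon4^{-j(1/t-1)}$, so $u^\dagger\in\ell^r$ for all $r>0$.

Put $d:=\min\{c_0\varepsilon/12,\,1/\Gamma\}$, and choose the center with
$$(8/d)N^{-1/2-\theta}\le\gamma\le(16/d)N^{-1/2-\theta}.$$
All weights required for star $j$ are exponentially small in $j$. Each prescribed interval thus contains exponentially many $\sigma_k$, whereas only $O(j^2)$ indices have been used before. So the stars can be chosen disjoint.

*Step 1: the leaves.* For every $\alpha$ and $n$,
$$x^n\ge0,\qquad u_k^\dagger-u_k^n\ge(1-\sigma_k^2)^nu_k^\dagger\quad(k\in\Lambda_j). \tag{14}$$
Indeed, if this holds for $n$, then $\Phi^n\ge0$. The argument $(1-s_n\gamma^2)x^n+s_n\gamma\Phi^n$ of the thresholding at the center is thus non-negative. At a leaf, the argument is at most $(1-s_n\sigma_k^2)u_k^n+s_n\sigma_k^2u_k^\dagger$. Lemma 2.1(a) gives (14) for $n+1$.

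Let $\alpha\ge\alpha_{j+1}$ and $k=k(j,0)$. Then $\sigma_k^2u_k^\dagger\le\varepsilon\lambda_j\le\lambda_{j+1}\le\tau$. By Lemma 2.1 and induction, $u_k^n\le0$ for all $n$. This proves (P1).

*Step 2: the force on the center.* We have
$$c_k\sigma_ku_k^\dagger\ge\tfrac12c_0\varepsilon\rho_j4^{i\theta/\vartheta}\qquad\text{for }k=k(j,i).$$
For $1\le n\le N$, take the largest $i\le\lceil\vartheta j\rceil$ with $4^i\le N/n$. Then $\sigma_k^2\le1/n$, so $(1-\sigma_k^2)^{n-1}\ge\frac13$. Moreover, $4^{i\theta/\vartheta}\ge\frac12(N/n)^\theta$. This holds because either $i\ge\vartheta j$ or $4^{i+1}>N/n$. By (14),
$$\Phi^{n-1}\ge d\rho_j(N/n)^\theta\qquad(1\le n\le N).$$
Under the hypotheses of (P2), we also have $\Phi^{n-1}\ge d\rho_j$ for all $n$, due to the leaf $k(j,0)$ or to the noise. With $\bar n:=\min\{n,N\}$, it follows that
$$\gamma\Phi^{n-1}\ge G_n:=8\lambda_j\bar n^{-\theta}\qquad(n\ge1).$$

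*Step 3: growth of the center.* Define
$$U:=\frac{G_N}{2\gamma^2}\ge c\lambda_jN^{1+\theta}=c\lambda_j^{1-t/q_0},\qquad X_0:=0,\qquad X_n:=\min\{U,\ nG_n/8\}.$$
For large $j_0$ we have $U\ge\lambda_jN^{1-\theta}$, and hence $X_n\ge\lambda_j\bar n^{1-\theta}$. As $\alpha\le\alpha_j$ and $(G_n)$ is non-increasing,
$$\alpha X_n^{p-1}\le G_n/8,\qquad X_n\le X_{n-1}+G_n/8,\qquad\gamma^2X_{n-1}\le G_n/2 .$$
Suppose that $x^{n-1}\ge X_{n-1}$, and let $s:=s_{n-1}\ge\frac12$. The next argument of the thresholding at the center is at least
$$(1-s\gamma^2)X_{n-1}+sG_n\ge X_{n-1}+sG_n/2\ge X_n+sG_n/4\ge X_n+s\alpha X_n^{p-1}.$$
Lemma 2.1(b) gives $x^n\ge X_n$. Since $X_n=U$ for large $n$, (P2) holds. This completes the proof of Theorem 5.1. □

### 5.4 The Critical Exponents

Fix $\sigma_k=k^{-a}$ and $\Gamma>1$. We say that an approximation *regularizes on $\mathcal M_t$* if, for every $K$ in Assumption 2.1 and every $u^\dagger\in\mathcal M_t$, some parameter choice makes its error tend to zero as $\delta\to0$, uniformly in the admissible data.

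**Corollary 5.1 (Critical exponents)** *Let $0<p,t<1$.*

*(a) Algorithm 1 regularizes on $\mathcal M_t$ for every $t$.*

*(b) Global minimizers regularize on $\mathcal M_t$ if and only if $t<q_g$.*

*(c) If $\Gamma^2-1<\frac14(1-2^{-p/(4-2p)})$, then the iteration from zero, with $n\to\infty$, regularizes on $\mathcal M_t$ if and only if $t<q_0$.*

*Proof* Parts (a) and (b), and the necessity in (c), follow from Theorems 3.1, 4.1 and 5.1. The condition in (c) is (10) at $t=q_0>2/3$. If $t<q_0$, then (10) holds for some $t'\in\,]\max\{t,2/3\},q_0[$. Apply Theorem 4.2 on $\mathcal M_{t'}\supset\mathcal M_t$. □

*Example 5.1* For $p=\frac12$ and $a=1$, we have $q_g=q_0=\frac34$. On $\mathcal M_{7/10}$, continuation achieves the rate $\delta^{6/13}$. In the worst case, neither of the other two approximations does better than $\delta^{4/39}$.

Since $q_g\to p$ as $a\to0$, the convergence in Corollary 2.1 does not extend to any $t>p$ without a condition on the weights.

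## 6 Concluding Remarks

For operators satisfying (2), the non-convex functional (1) can be used with optimal accuracy on the classes $\mathcal M_t$ without solving a global optimization problem. The dead zone of the thresholding function, together with warm starts, excludes the columns responsible for instability. For polynomial weights, replacing the computed point by a global minimizer lowers the worst-case order.

This comparison concerns worst cases. The operators of Section 5 are constructed for the purpose, and for a particular problem global minimizers may well be the more accurate ones. We have not determined the exact rate of the iteration from zero when $t\le2/3$ or when (10) fails, although Theorem 5.1 and Corollary 2.1 give lower and upper bounds there. It also remains open whether Algorithm 1 attains the optimal order in the $\ell^1$-norm, and how far (2) can be weakened.
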